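# Global Convergence of End-to-End Training in Deep Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A single normalizing flow built from wide one-hidden-layer networks is known to be learnable by stochastic gradient descent (SGD). The flows used in practice compose many such maps and train them jointly, and for these no comparable guarantee is known. We study deep residual and coupling flows with bounded layers and an arbitrarily small amount of noise between layers. We have two main results. (1) Once width and depth exceed explicit thresholds, the negative log-likelihood has no spurious stationary points: a gradient dominance inequality holds on the whole parameter set, with a constant independent of width and depth. (2) Projected SGD on all layers, from any starting point and with an unbiased forward-only gradient estimator, learns every smooth positive density on the $d$-dimensional torus to KL error $\epsilon$ in time $\epsilon^{-O(d)}$. The exponent is optimal up to a constant factor. It follows that deep flows learn every density of finite entropy, attain the minimax rate for Hölder densities, and avoid mode collapse in variational inference.

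## 1 Introduction

Most proofs that gradient descent trains a neural network reduce the problem to a convex one. A very wide network stays close to its linearization, and the loss of the linearization is convex. Shah, Deshpande and Goyal (2022) carried this method from supervised learning to generative modeling. They showed that SGD on the likelihood learns a class of distributions with one autoregressive flow. They left open what happens when flows are composed, and what happens for coupling and residual flows.

**Normalizing Flows.** A normalizing flow (NF) is an invertible map that sends the data distribution to a simple base distribution. It gives both a sampler and an exact density. Simple invertible maps have limited expressive power, so one composes many of them and maximizes the likelihood of the composition. We call this *end-to-end* training.

Existing theory for deep flows does not cover this optimization problem. It shows that good parameters exist (Koehler et al., 2021; Lee et al., 2021), assumes that the global maximum has been found (Marzouk et al., 2024), or builds the flow one block at a time with each block assumed to be well trained (Cheng et al., 2023; Draxler et al., 2024). Appendix H discusses further work. In this paper we prove that end-to-end training finds the data distribution.

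### 1.1 Our Contributions

**Architectural variant.** We use invertible residual layers (Behrmann et al., 2019), or nonlinear coupling layers that update one coordinate each. We keep the output of each layer's network bounded by projection, and we add a random shift after each layer. The total amount of noise can be as small as desired. For each value of the shifts, the model is an ordinary deterministic flow with an exact likelihood.

**Overparameterization removes spurious stationary points.** We prove that *every* parameter vector satisfies

$$\text{KL error}\ \le\ \epsilon+\Gamma\cdot\text{(first-order stationarity gap)},$$

where $\Gamma$ depends on neither the width nor the depth. We do not assume that the target is realizable, that the initial loss is small, or that training converges. The network is never linearized around its initialization.

**Analysis of end-to-end training.** This inequality gives a polynomial bound for SGD in each fixed dimension. To our knowledge, it is the first global convergence theorem for joint likelihood training of a deep nonlinear flow. The cost is exponential in the dimension, as it must be for our target class.

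To summarize:

- We show that sufficiently wide and deep flows have no spurious stationary points (Theorem 3.1).
- We bound the time and samples needed by SGD on all layers (Theorem 3.2).
- We derive consistency for all densities of finite entropy, minimax rates, and a guarantee for variational inference with multimodal targets (Corollary 3.3).

**Paper outline.** Section 2 sets up the problem. Section 3 describes the model, states the results and outlines the proof. Section 4 discusses limitations. Complete proofs are in the appendices, which are outlined in Appendix A.

## 2 Preliminaries

### 2.1 Problem of learning distributions in deep Normalizing Flows

We work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. Any distribution with bounded support fits in $\mathbb T$ after rescaling. Let $p$ be the data density and $\nu=e^{-V}$ the base density. The main case is the uniform base, $V=0$. A diffeomorphism $F$ defines the model density $q=(\nu\circ F)\,|\det\nabla F|$, and

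$$\mathrm{KL}(p\|q)=\mathrm{KL}(F_\#p\|\nu)=\mathrm{Ent}(p)-\mathbb E_{x\sim p}\log q(x),\qquad \mathrm{Ent}(p)=\int p\log p. \tag{2.1}$$

Here $F_\#p$ is the law of $F(x)$ for $x\sim p$. Minimizing (2.1) is maximum likelihood estimation. If instead $p$ is uniform and $\nu$ is a distribution we wish to sample, minimizing (2.1) is variational inference.

We call a density *$K$-regular* if it is at least $1/K$ everywhere and its $C^2$ norm is at most $K$. We first treat regular densities and then remove this assumption.

### 2.2 Shallow flow analysis

For one flow, Shah et al. (2022) replace each network by its linearization, the *pseudo-network*. They show that its loss is convex, that some pseudo-network approximates the target, and that the true network stays close to the pseudo-network during training. This works because the input to each network is the data, whose distribution never changes.

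## 3 Deep Normalizing Flow

### 3.1 Problems in analyzing deep flows

In a deep flow, the input to the last layer starts with law $p$ and must end with law close to $\nu$. Making each layer linear in its own parameters does not make the composition linear.

One could instead try to show that some layer always has a descent direction. The difficulty is that a composition can create structure at scales exponentially finer than any one layer can resolve. Wider layers can correct finer structure, but they can also create still finer structure. We therefore need bounds on the intermediate distributions and the gradients that do not deteriorate with width. The log-determinant makes this harder, because it contains derivatives of the layers.

### 3.2 Our deep flow model

Let $L$ be the depth and $h=1/L$. On input $X_0$, the flow computes

$$X_{l+1}=X_l+h\,v_l(X_l+\zeta_l;\theta_l)+\xi_l,\qquad l=0,\dots,L-1. \tag{3.1}$$

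The network $v_l$ takes values in a subspace $E_l$. In a *residual flow*, $E_l=\mathbb R^d$. In a *coupling flow*, $d$ divides $L$ and $E_l$ is the axis of coordinate $1+(l\bmod d)$.

**Noise.** Fix a noise level $s\in(0,1)$. The shift $\xi_l$ has law $\mathcal N(0,shI)$ with probability $1-sh$. Otherwise it is uniform on $\mathbb T$, and we call layer $l$ a *reset*. Over the whole depth, the Gaussian variance is at most $s$ per coordinate, and a reset occurs with probability at most $s$. The $\zeta_l$ are identically distributed input perturbations, which may be zero. We write $Mg(x)=\mathbb E\,g(x+\zeta_l)$. All these variables are independent, and $\omega$ denotes their collection.

**Loss.** When $h|\nabla v_l|<1$, the map $X_0\mapsto X_L$ is a diffeomorphism for each $\omega$. Its density $q_{\theta,\omega}$ satisfies

$$\ell:=-\log q_{\theta,\omega}(X_0)=V(X_L)-\sum_l\log\det\big(I+h\nabla v_l(X_l+\zeta_l)\big).$$

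We minimize

$$J(\theta)=\mathbb E_\omega\,\mathrm{KL}(p\|q_{\theta,\omega})=\mathrm{Ent}(p)+\mathbb E\,\ell .$$

After training, we draw $\omega$ once and freeze it. By Markov's inequality, the resulting flow has KL error at most $10J(\theta)$ with probability at least $0.9$.

**Learner network parameterization.** We need two properties of the layers.

**(A1) Boundedness.** The parameter $\theta_l=(a,w)$ ranges over a product $\Theta_l=\mathcal A\times\mathcal W$ of compact convex sets, and $v_l$ is linear in the output weights $a$. On $\mathbb T\times\Theta_l$ we have $|v_l|\le B$. The derivatives of $v_l$ in $(x,\theta_l)$ of order at most three are continuous and bounded by $\Lambda\ge B$.

**(A2) Resolution $D$.** Let $v=v_l(\cdot;a,w)$ with $(a,w)\in\Theta_l$. For all $D$-Lipschitz functions $\chi:\mathbb T\to[0,1]$ and $u:\mathbb T\to E_l$ with $|u|\le B$, there is $a'\in\mathcal A$ such that $v'=v_l(\cdot;a',w)$ satisfies

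$$\|M(v'-v)-\chi\,(u-Mv)\|_\infty\le 1/D .$$

Appendix E verifies both properties for the following one-hidden-layer networks at width $m\ge D^{O(d)}$. Both use the input encoding $e(x)=(\cos2\pi x_i,\sin2\pi x_i)_{i\le d}$.

- *Softmax networks.* Here $v=\sum_{r\le m}a_r\,\mathrm{softmax}_r(\langle w_1,e(x)\rangle,\dots,\langle w_m,e(x)\rangle)$ and $\zeta_l=0$. All weights are trained. Projection clips each $a_r$ and each $w_r$ to a ball.
- *Tanh networks.* Here $v=m^{-1/2}\sum_{r\le m}a_r\tanh(\lambda(\langle w_r,e(x)\rangle-b_r))$, the hidden weights are random and frozen, and $\zeta_l$ is a small Gaussian.

**Training procedure.** Let $\Theta=\prod_l\Theta_l$ and $R=\max(1,\mathrm{diam}\,\Theta)$. All layers are updated together, with one learning rate:

$$\theta^{(t+1)}=\mathrm{Proj}_\Theta\big(\theta^{(t)}-\eta\,\hat g^{(t)}\big).$$

Here $\hat g^{(t)}$ averages $n_b$ independent unbiased estimates of $\nabla J$, each from a new pair $(X_0,\omega)$. Backpropagation gives one such estimate. Another is the likelihood-ratio estimate (Williams, 1992), which needs only a forward pass. Its block for layer $l$ is

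$$-\partial_{\theta_l}\log\det(I+h\nabla v_l)+\frac{\ell}{s}\,(\partial_{\theta_l}v_l)^{\top}\xi_l\,\mathbb I[l\text{ is not a reset}], \tag{3.2}$$

with derivatives evaluated at $X_l+\zeta_l$.

### 3.3 Theoretical analysis of deep flows

Define

$$\mathrm{Gap}(\theta)=\max_{\theta'\in\Theta}\langle\nabla J(\theta),\theta-\theta'\rangle .$$

It vanishes exactly at the first-order stationary points of $J$ on $\Theta$.

**Theorem 3.1** (No spurious stationary points). *There is an absolute constant $C$ with the following property. Let $K\ge2$ and $\epsilon\in(0,1)$. Let $p$ and $p^\circ$ be $K$-regular, and let $\|V\|_{C^1}\le K$. Consider a residual or coupling flow satisfying (A1) and (A2), with*

$$B\ge4dK^2,\qquad 0<s\le\frac{\epsilon}{12dK^2},\qquad D\ge(B/s)^{C},\qquad L\ge\big(\Lambda(B/s)^d\big)^{C}. \tag{3.3}$$

*Then every $\theta\in\Theta$ satisfies*

$$J(\theta)\le\mathrm{KL}(p^\circ\|\nu)+\epsilon+\Gamma\,\mathrm{Gap}(\theta),\qquad\Gamma=2^{13}dKB^2/s^2 .$$

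For the uniform base, take $p^\circ=\nu$. Then every stationary point has KL error at most $\epsilon$.

**Theorem 3.2** (SGD learns the distribution). *There are absolute constants $C_1,C_2$ with the following property. In the setting of Theorem 3.1, run projected SGD from any $\theta^{(0)}\in\Theta$ with the estimate (3.2). Use learning rate $\eta=L^{-C_1}$, batch size $n_b\ge(LR)^{C_2}$, and $T\ge(LR)^{C_2}$ steps. Then*

$$\mathbb E_{\mathrm{sgd}}\,J(\theta^{(T)})\le\mathrm{KL}(p^\circ\|\nu)+3\epsilon .$$

*The same holds for backpropagation, with the same $\eta$ and $T$, if $n_b\ge e^{2\Lambda}(LR)^{C_2}$.*

In the next statement we use softmax networks and the estimate (3.2). The *cost* is the number of arithmetic operations and elementary function evaluations. It bounds the width, the depth and the number of samples. Constants in exponents are absolute.

**Corollary 3.3.** *For suitable hyperparameters, each of the following holds with probability at least $0.99$ over the initial hidden weights.*

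1. *(Smooth densities) Every $K$-regular density is learned to expected KL error $\epsilon$ at cost $(dK/\epsilon)^{O(d)}$.*
2. *(All densities) With one extra random shift at the input, every density with $\mathrm{Ent}(p)<\infty$ is learned to any expected KL error $\epsilon>0$.*
3. *(Minimax rate) Let $p$ have $\alpha$-Hölder norm at most $A$, where $0<\alpha\le1$. Multi-pass SGD on $n\ge2$ samples, with input noise, returns a flow with expected total variation error $O_{d,A}(n^{-\alpha/(2\alpha+d)})$, at cost $O_d(n^{O(d)})$.*
4. *(No mode collapse) Let $p$ be uniform and $\nu\propto e^{-V_0}$ with $\|V_0\|_{C^2}\le A$. Using only evaluations of $V_0$, SGD finds a flow with $\mathbb E\,\mathrm{KL}(F_\#p\|\nu)\le\epsilon$. For fixed $d$, the cost is polynomial in $A$ and $1/\epsilon$.*

The rate in part 3 is the classical minimax rate. The corresponding lower bounds show that any method needs $\epsilon^{-\Omega(d)}$ samples in part 1 (Birgé, 1986; Yang and Barron, 1999). Part 4 assumes no log-concavity or isoperimetry.

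**Proof Outline.** Let $\rho_l$ be the law of $X_l$, averaged over the noise. Let $f_l$ be the expected loss still to be paid after the residual update of layer $l$, and put $\psi_l=f_l+\log\rho_l$. Changing each $v_l$ by $\delta_l$ changes the loss, to first order, by approximately

$$h\sum_l\int\rho_l\,\nabla\psi_l\cdot M\delta_l\qquad\text{(Lemma C.3).}$$

We compare $\rho_l$ with an explicit path $\rho_l^*$ from $p$ to approximately $p^\circ$, with velocity $u_l$. The data processing inequality gives

$$J\lesssim\mathrm{KL}(p^\circ\|\nu)+h\sum_l\int\rho_l^*\,\nabla\psi_l\cdot(Mv_l-u_l)\qquad\text{(Lemma F.2).}$$

So $(\rho_l^*/\rho_l)(u_l-Mv_l)$ is a descent direction whenever the loss is large. Reweighting by a density ratio in this way is an idea from policy optimization (Kakade and Langford, 2002).

It remains to show that a finite network can follow this direction accurately enough. This needs three estimates: a lower bound on $\rho_l$ (Lemma C.1), a bound on its Fisher information (Lemma D.1), and an $L^2$ bound on $\nabla\psi_l$ (Lemma D.2). *None of the three depends on $\Lambda$.* Hence the required resolution can be fixed before the network is chosen, which resolves the difficulty in Section 3.1. Every error that does depend on $\Lambda$ carries a factor $L^{-1/2}$ and is removed by depth.

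## 4 Conclusions and Limitations

We showed that enough width and depth, together with a small amount of noise, make joint likelihood training of a deep flow globally convergent. This answers the question of Shah et al. (2022) on composed flows for the residual and coupling models of Section 3.2.

The main limitations are the following. (1) The proof needs $s>0$, including the rare resets, and it needs bounded layers. The noiseless case remains open. (2) The polynomial bound on total cost uses the estimate (3.2). For backpropagation the number of steps is polynomial, but our bound on the batch size is not. (3) We do not obtain a cost polynomial in $d$ for special target classes, as Shah et al. do for one flow. (4) Our coupling layers are nonlinear in the active coordinate. Affine couplings and sign-constrained monotone networks are not covered. (5) The constants are far from practical, and we report no experiments.

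## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- R. Barboni, G. Peyré, F.-X. Vialard (2024). Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887.
- J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud, J.-H. Jacobsen (2019). Invertible residual networks. *ICML*.
- J. Bhandari, D. Russo (2024). Global optimality guarantees for policy gradient methods. *Operations Research*.
- L. Birgé (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields*.
- X. Cheng, J. Lu, Y. Tan, Y. Xie (2023). Convergence of flow-based generative models via proximal gradient descent in Wasserstein space. arXiv:2310.17582.
- Z. Ding, S. Chen, Q. Li, S. Wright (2022). Overparameterization of deep ResNet: zero loss and mean-field analysis. *JMLR*.
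- F. Draxler, S. Wahl, C. Schnörr, U. Köthe (2024). On the universality of volume-preserving and coupling-based normalizing flows. *ICML*.
- I. Fatkhullin, N. He, Y. Hu (2023). Stochastic optimization under hidden convexity. Preprint.
- M. Gabrié (2026). Leveraging generative models to assist Monte Carlo sampling. arXiv:2608.07648.
- Y. He, Q. Yin, Y. Cao, J. Fan, H. Liu (2026). A theory on flow matching with neural networks. arXiv:2606.10089.
- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- F. Koehler, V. Mehta, A. Risteski (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML*.
- H. Lee, C. Pabbaraju, A. Sevekari, A. Risteski (2021). Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951.
- Y. Lu, C. Ma, Y. Lu, J. Lu, L. Ying (2020). A mean-field analysis of deep ResNet and beyond. *ICML*.
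- T. Lyons, W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*.
- Y. Marzouk, Z. Ren, S. Wang, J. Zech (2024). Distribution learning via neural differential equations: a nonparametric statistical perspective. *JMLR*.
- J. Moser (1965). On the volume elements on a manifold. *Trans. AMS*.
- P. Parmas, C. Rasmussen, J. Peters, K. Doya (2018). PIPPS: flexible model-based policy search robust to the curse of chaos. *ICML*.
- B. Scherrer, M. Geist (2014). Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*.
- K. Shah, A. Deshpande, N. Goyal (2022). Learning and generalization in overparameterized normalizing flows. *AISTATS*. arXiv:2106.10535.
- R. Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
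- H. Wu, J. Köhler, F. Noé (2020). Stochastic normalizing flows. *NeurIPS*.
- H. Yang (2022). A mathematical framework for learning probability distributions. arXiv:2212.11481.
- Y. Yang, A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Q. Zhang, Y. Chen (2021). Diffusion normalizing flow. *NeurIPS*.
- M. Zhou, J. Lu (2023). A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.

---

## A Outline

Appendix B fixes notation. Appendix C bounds the intermediate densities and expands one layer to first order. Appendix D proves the estimates that do not depend on the smoothness of the layers. Appendix E verifies (A1) and (A2) for our two networks. Appendix F proves Theorems 3.1 and 3.2, and Appendix G proves Corollary 3.3. Related work is in Appendix H, and standard facts are in Appendix I.

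## B Notations

Integrals are over $\mathbb T$, and $\sum_l$ runs over $0\le l<L$. We write $|\cdot|$ for Euclidean and operator norms, and $\|g\|_{C^k}=\max_{j\le k}\|\nabla^jg\|_\infty$. The Fisher information is $I(\rho)=\int|\nabla\rho|^2/\rho$. Note that $\mathrm{Ent}\ge0$ on $\mathbb T$. The letter $C$ denotes absolute constants, and $C_d$ denotes constants depending only on $d$.

Let $H_t$ be convolution with $\mathcal N(0,tI)$. Adding $\xi_l$ acts on functions and on densities by the symmetric operator

$$Gg=(1-sh)H_{sh}g+sh\textstyle\int g .$$

In Appendices C, D and F we assume (3.3) and fix an arbitrary $\theta\in\Theta$. Let $\rho_l$ be the density of $X_l$, and $\mu_l$ the density of $X_l+hv_l(X_l+\zeta_l)$. Then $\rho_0=p$ and $\rho_{l+1}=G\mu_l$. Define $\varphi_L=V$ and

$$f_l=G\varphi_{l+1},\qquad\varphi_l(x)=\mathbb E_\zeta\Big[f_l\big(x+hv_l(x+\zeta)\big)-\log\det\big(I+h\nabla v_l(x+\zeta)\big)\Big]. \tag{B.1}$$

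Thus $\varphi_l(x)$ is the expected remaining loss given $X_l=x$, and $J=\int(\varphi_0+\log p)\,p$. By the change of variables formula,

$$\mu_l(x)=\mathbb E_\zeta\frac{\rho_l(y)}{\det(I+h\nabla v_l(y+\zeta))},\qquad\text{where }y+hv_l(y+\zeta)=x. \tag{B.2}$$

We put $\bar v_l=Mv_l$, $\psi_l=f_l+\log\rho_l$ and $I_l=I(\rho_l)$.

The letter $Q$ denotes a quantity bounded by $(\Lambda(B/s)^d)^{c}$ for an absolute constant $c$. It may change from line to line, and it never depends on $h$, $l$ or $\theta$. Since $B/s\ge48d^2K^4/\epsilon$, it absorbs $d$, $K$, $1/\epsilon$ and $C^d$. We choose the constant in (3.3) so large that $Q\sqrt h\le1$ for each of the finitely many $Q$ below.

## C Regularity

Set

$$t_0=\frac{s}{2^{10}dB^2},\qquad n_0=\lfloor t_0/h\rfloor,\qquad\kappa=\frac{st_0}{4}.$$

Then $t_0/2\le n_0h\le t_0$ and $\Gamma=2K/\kappa$.

**Lemma C.1** (Bounds on the densities). *For all $l$, we have $\kappa\le\rho_l\le Q$.*

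*Proof.* For $n\le l$, iterating $\rho_{l+1}=G\rho_l+G(\mu_l-\rho_l)$ gives

$$\rho_l=G^n\rho_{l-n}+\sum_{k=1}^nG^k(\mu_{l-k}-\rho_{l-k}). \tag{C.1}$$

On functions of mean zero, $G^k=(1-sh)^kH_{ksh}$. By Lemma I.3, applied for each $\zeta$, the $k$-th term is at most $4B\sqrt{dh/(ks)}\,\|\rho_{l-k}\|_\infty$. For $n\le n_0$, these coefficients sum to at most $8B\sqrt{dt_0/s}=1/4$.

Take $n=\min(l,n_0)$. The first term of (C.1) is at most $K$ if $n=l$. If $n=n_0$, it is at most $Q$ by Fact I.1. Hence $U=\max_l\|\rho_l\|_\infty$ satisfies $U\le Q+U/4$, which proves the upper bound.

For the lower bound, let $S_l$ be the positive linear operator that pushes a density through $x\mapsto x+hv_l(x+\zeta)$, averages over $\zeta$, and applies $H_{sh}$. Then $\rho_{l+1}=(1-sh)S_l\rho_l+sh$, so

$$\rho_l=(1-sh)^lS_{l-1}\cdots S_0\,p+\sum_{k=0}^{l-1}sh(1-sh)^kS_{l-1}\cdots S_{l-k}1. \tag{C.2}$$

Apply at most $n_0$ consecutive operators $S_j$ to the constant function $1$. Let $U'$ be the largest sup norm along the way. The expansion (C.1), with $H_{sh}$ in place of $G$, shows that each iterate is within $U'/4$ of $1$. Thus $U'\le4/3$, and each iterate is at least $2/3$. Also $(1-sh)^k\ge3/4$ for $k\le n_0$.

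If $l\le n_0$, the first term of (C.2) is therefore at least $1/(2K)\ge\kappa$. If $l>n_0$, the terms with $k<n_0$ sum to at least $n_0sh/2\ge\kappa$. ∎

**Lemma C.2** (Crude bounds on derivatives). *For all $l$,*

$$\|\rho_l\|_{C^1},\ \|f_l\|_{C^1}\le Q,\qquad\|\nabla^2\rho_l\|_\infty,\ \|\nabla^2f_l\|_\infty\le Q/\sqrt h .$$

*Proof.* Each log-determinant is at most $2dh\Lambda$ in absolute value, so $\|f_l\|_\infty\le K+2d\Lambda$. Let $(g_k)$ be either $(\rho_0,\rho_1,\dots)$ or $(f_{L-1},f_{L-2},\dots)$. In both cases $\|g_k\|_\infty\le Q$ and $\|\nabla g_0\|_\infty\le K$. By (B.1) and (B.2),

$$g_{k+1}=G(g_k+r_k),\qquad\|r_k\|_\infty\le hB\|\nabla g_k\|_\infty+Qh .$$

Let $A=\max_k\|\nabla g_k\|_\infty$, which is finite. Expand $g_k$ over $\min(k,n_0)$ steps as in (C.1), and use $\|\nabla G^jr\|_\infty\le(jsh)^{-1/2}\|r\|_\infty$. This gives

$$A\le Q+2\sqrt{t_0/s}\,(BA+Q)\le Q+A/16 .$$

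So $A\le Q$. Differentiating (B.1) and (B.2) now gives $\|\nabla\varphi_l\|_\infty,\|\nabla\mu_l\|_\infty\le Q$. The second-derivative bounds follow from $\|\nabla^2Gg\|_\infty\le(sh)^{-1/2}\|\nabla g\|_\infty$, and from $\|p\|_{C^2}\le K$ for $\rho_0$. ∎

**Lemma C.3** (Expansion of one layer). *Uniformly on $\mathbb T$,*

$$\varphi_l=f_l+h(\bar v_l\cdot\nabla f_l-\operatorname{div}\bar v_l)+O(Qh^{3/2}),\qquad\mu_l=\rho_l-h\operatorname{div}(\rho_l\bar v_l)+O(Qh^{3/2}). \tag{C.3}$$

*Suppose $\theta'\in\Theta$ differs from $\theta$ only in the output weights, and let $\delta_l=v_l(\cdot;\theta'_l)-v_l(\cdot;\theta_l)$. Then*

$$\langle\nabla J(\theta),\theta'-\theta\rangle=h\sum_l\int\rho_l\,\nabla\psi_l\cdot M\delta_l+O(Q\sqrt h). \tag{C.4}$$

*Proof.* We have $\log\det(I+h\nabla v_l)=h\operatorname{div}v_l+O(Qh^2)$. In (B.2) we have $y=x-hv_l(x+\zeta)+O(Qh^2)$. By Lemma C.2, the first-order Taylor expansions of $f_l$ and $\rho_l$ over a distance $hB$ have remainder $O(Qh^{3/2})$. Substituting into (B.1) and (B.2) and averaging over $\zeta$ gives (C.3).

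Neither $\rho_l$ nor $f_l$ depends on $\theta_l$. So $J$ depends on $\theta_l$ only through the explicit occurrences of $v_l$ in $\int\rho_l\varphi_l$. The derivative in direction $\delta_l$ is

$$h\,\mathbb E_\zeta\int\rho_l\Big[\nabla f_l(x+hv_l)\cdot\delta_l-\operatorname{tr}\big((I+h\nabla v_l)^{-1}\nabla\delta_l\big)\Big],$$

where $v_l$ and $\delta_l$ are evaluated at $x+\zeta$. This equals $h\int\rho_l(\nabla f_l\cdot M\delta_l-\operatorname{div}M\delta_l)+O(Qh^{3/2})$. Integrating by parts and summing over $l$ gives (C.4). ∎

## D Width-independent estimates

The bounds in this section involve only $B$ and $s$.

**Lemma D.1** (Fisher information). *We have $\bar I:=h\sum_lI_l\le8B^2/s^2$.*

*Proof.* By (C.3), Lemma C.1 and integration by parts,

$$\mathrm{Ent}(\mu_l)=\mathrm{Ent}(\rho_l)+h\int\bar v_l\cdot\nabla\rho_l+O(Qh^{3/2})\le\mathrm{Ent}(\rho_l)+hB\sqrt{I_l}+O(Qh^{3/2}).$$

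The density $\rho_{l+1}$ is a mixture of $H_{sh}\mu_l$ and the uniform density. By convexity, its entropy and Fisher information are at most those of $H_{sh}\mu_l$. Fact I.2 then gives

$$\mathrm{Ent}(\rho_{l+1})+\tfrac{sh}2I_{l+1}\le\mathrm{Ent}(\mu_l).$$

Sum over $l$, using $\mathrm{Ent}(p)\le\log K$, $\mathrm{Ent}(\rho_L)\ge0$ and $I_0\le Q$. We obtain

$$\tfrac s2\bar I\le\log K+1+B\sqrt{\bar I}\le K+\tfrac s4\bar I+B^2/s .$$

Since $K\le B^2/s$, the claim follows. ∎

**Lemma D.2** (Energy of the gradient). *We have*

$$\mathcal E:=\Big(h\sum_l\int\rho_l|\nabla\psi_l|^2\Big)^{1/2}\le12B^2s^{-3/2}.$$

*Proof.* Put $W_l=\mathrm{Var}_{\rho_l}(\varphi_l)$ and $A_l^2=\int\rho_l|\nabla f_l|^2$. We have $\nabla f_l=(1-sh)\nabla H_{sh}\varphi_{l+1}$. By Fact I.1, for each $x$,

$$\mathrm{Var}\,\varphi_{l+1}(x+\xi_l)\ge(1-sh)\,sh\,|\nabla H_{sh}\varphi_{l+1}(x)|^2\ge sh\,|\nabla f_l(x)|^2 .$$

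The law of total variance and $\mu_l=\rho_l+O(Qh)$ give

$$W_{l+1}\ge\mathrm{Var}_{\mu_l}(f_l)+shA_l^2-O(Qh^2). \tag{D.1}$$

Let $g=f_l-\int f_l\mu_l$. By (C.3), up to errors $O(Qh^{3/2})$,

$$W_l\le\int\rho_lg^2+2h\int\rho_lg\,(\bar v_l\cdot\nabla g-\operatorname{div}\bar v_l),\qquad\mathrm{Var}_{\mu_l}(f_l)=\int\rho_lg^2+2h\int\rho_lg\,\bar v_l\cdot\nabla g .$$

The two right-hand sides differ only in the divergence term. We move the derivative off the network:

$$-\int\rho_lg\operatorname{div}\bar v_l=\int\rho_l\,\bar v_l\cdot\nabla g+\int g\,\bar v_l\cdot\nabla\rho_l\le BA_l+B\Big(I_l\int\rho_lg^2\Big)^{1/2}.$$

By (D.1), $\int\rho_lg^2\le W_{l+1}+Qh$. Let $W=\max_lW_l$. Combining these bounds with $I_l\le Q$ and $2BA_l\le sA_l^2/2+2B^2/s$ gives

$$W_l+\tfrac{sh}2A_l^2\le W_{l+1}+2hB^2/s+2hB\sqrt{I_lW}+O(Qh^{3/2}).$$

Sum from $l$ to $L-1$ and use $W_L\le K^2$. For every $l\le L$,

$$W_l+\frac{sh}2\sum_{k\ge l}A_k^2\le\frac{3B^2}s+2B\sqrt{\bar IW}\le\frac{3B^2}s+2B^2\bar I+\frac W2\le\frac{19B^4}{s^2}+\frac W2 .$$

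Maximizing over $l$ gives $W\le38B^4/s^2$. The case $l=0$ then gives $h\sum_kA_k^2\le76B^4/s^3$. Finally, $\mathcal E\le(h\sum_kA_k^2)^{1/2}+\bar I^{1/2}$ and $\sqrt{76}+\sqrt8<12$. ∎

## E Approximation

In this section $B\ge1$ and $D\ge6B\sqrt d$. All layers start from the same random hidden weights, and the output weights $a_r$ of layer $l$ lie in $E_l$.

**Lemma E.1** (Softmax networks). *Let $\delta=1/(7BD^2)$ and $\lambda=\delta^{-2}(\sqrt d+\log(m/\delta))$. Draw $c_1,\dots,c_m$ independently and uniformly from $\mathbb T$. Constrain the weights by $|a_r|\le B$ and $|w_r-\lambda e(c_r)|\le1$, and let $\zeta_l=0$. If $m\ge D^{Cd}$, then with probability at least $0.99$, (A1) and (A2) hold with $\Lambda\le(D\log m)^C$.*

*Proof.* The output is a convex combination of the $a_r$. The first three derivatives of softmax, as a map from $\ell^\infty$ to $\ell^1$, are bounded by absolute constants. This gives (A1).

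Partition $\mathbb T$ into $n\le(5\sqrt d/\delta)^d$ equal cubes of diameter at most $\delta/4$. With probability at least $1-ne^{-m/n}\ge0.99$, every cube contains some $c_r$. Since $2|t|\le|\sin\pi t|\le\pi|t|$ for $|t|\le1/2$,

$$d-2\pi^2\operatorname{dist}(x,c)^2\le\langle e(c),e(x)\rangle\le d-8\operatorname{dist}(x,c)^2 .$$

So at each $x$, some logit is at least $\lambda(d-2\delta^2)-\sqrt d$. A unit with $\operatorname{dist}(x,c_r)>\delta$ has logit at most $\lambda(d-8\delta^2)+\sqrt d$. These distant units have total softmax weight at most $me^{2\sqrt d-6\lambda\delta^2}\le\delta$.

Take $a_r'=a_r+\chi(c_r)(u(c_r)-a_r)$, which has norm at most $B$. The error in (A2) at $x$ is the softmax average of

$$\chi(c_r)(u(c_r)-a_r)-\chi(x)(u(x)-a_r).$$

This has norm at most $3BD\delta$ for nearby units, and at most $4B$ for distant ones. The average is at most $7BD\delta=1/D$. ∎

**Lemma E.2** (Tanh networks). *Draw $w_r$ uniformly from the unit sphere of $\mathbb R^{2d}$ and $b_r$ uniformly from $[-2\sqrt d,2\sqrt d]$, all independently. Let $\mathcal A=\{a:|a|\le R_0,\ \|v\|_\infty\le B\}$ and $\zeta_l\sim\mathcal N(0,D^{-6}I)$. There are $\lambda,R_0,\Lambda,m_0\le C_dD^{Cd}$ such that, for each $m\ge m_0$, (A1) and (A2) hold with probability at least $0.99$.*

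*Proof.* By Cauchy–Schwarz, (A1) holds with $\Lambda=B+C_dR_0\lambda^3$ whenever $R_0,\lambda\ge1$.

For (A2), put $\tilde v=(1-\chi)H_{D^{-10}}v+\chi u$. This field is bounded by $B$, and its Lipschitz constant is at most $3BD+BD^5\le D^6$. Moving $1-\chi$ outside $M$ costs at most $B\sqrt d\,D^{-2}$. Replacing $M(\chi u)$ by $\chi u$ costs at most $2B\sqrt d\,D^{-2}$. Since $Mv$ is $BD^3$-Lipschitz, replacing $H_{D^{-10}}Mv$ by $Mv$ costs at most $B\sqrt d\,D^{-2}$. Hence

$$\|M\tilde v-(1-\chi)Mv-\chi u\|_\infty\le4B\sqrt d\,D^{-2}\le2/(3D).$$

It therefore suffices to approximate every such $\tilde v$ within $\delta=D^{-6}$ by a network with $a\in\mathcal A$.

The Fejér mean of $(1-\frac\delta{2B})\tilde v$ of order $n=\lceil D^C\rceil$ is within $\delta/8$ of that field. It is a combination of at most $2(2n+1)^d$ sines and cosines $g$, with coefficients of norm at most $2B$. Suppose each $g$ is approximated within $\delta'=\delta/(32B(2n+1)^d)$ using output weights of norm at most $C_dD^{Cd}$. By linearity, we then get a network within $\delta$ of $\tilde v$, bounded by $B$, with $|a|\le C_dD^{Cd}$.

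Write $g=\tilde g\circ e$, where $\tilde g$ is the same function of the $d$ polar angles, multiplied by a smooth cutoff in each radius. Its Fourier transform on $\mathbb R^{2d}$ is at most $C_dn^{2d+2}(1+|z|)^{-2d-2}$ at $z$. Fourier inversion in polar coordinates gives

$$g(x)=\mathbb E_w\,g_w(\langle w,e(x)\rangle),\qquad\|g_w\|_{C^1}\le A:=C_dn^{2d+2}.$$

Since $|\langle w,e(x)\rangle|\le\sqrt d$, we may take $g_w$ supported in $[-2\sqrt d,2\sqrt d]$. Then $g_w(t)=\frac12\int_{\mathbb R} g_w'(b)\operatorname{sign}(t-b)\,db$. Replacing $\operatorname{sign}(\cdot)$ by $\tanh(\lambda\,\cdot)$ changes this by at most $A/\lambda$. Take $\lambda=2A/\delta'$ and $a_r=2\sqrt{d/m}\,g'_{w_r}(b_r)$.

The network is now an average of $m$ independent terms, and its expectation is within $\delta'/2$ of $g$. Each term is bounded by $2\sqrt dA$ and is $C_dA\lambda$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $\delta'/(C_dA\lambda)$, with a union bound over the grid and over all $g$. For $m\ge C_dD^{Cd}$, all deviations are at most $\delta'/2$ with probability at least $0.99$. ∎

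## F Optimization

We first build the comparison path, following Moser (1965).

**Lemma F.1** (Comparison path). *There are $2K$-regular densities $\rho_l^*,\mu_l^*$ and $2B^2$-Lipschitz fields $u_l:\mathbb T\to E_l$ with $|u_l|\le B$, such that*

$$\rho_0^*=p,\qquad\rho_L^*=G^Lp^\circ,\qquad\rho_{l+1}^*=G\mu_l^*,\qquad\rho_l^*-\mu_l^*=h\operatorname{div}(\rho_l^*u_l).$$

*Proof.* Let $g_i$ be the integral of $p-p^\circ$ over $x_{i+1},\dots,x_d$. Thus $g_0=0$ and $g_d=p-p^\circ$. Put

$$j_i(x)=\int_0^{x_i}(g_i-g_{i-1})(x_1,\dots,x_{i-1},t)\,dt .$$

Each $j_i$ is periodic, and $\sum_i\partial_ij_i=p-p^\circ$. Moreover $|j_i|\le2K$, $|\nabla j_i|\le6K$ and $\|\partial_ij_i\|_{C^2}\le4K$.

For a residual flow, let $j^{(l)}=(j_1,\dots,j_d)$. For a coupling flow, let $j^{(l)}$ equal $d\cdot j_i$ in the active coordinate $i$ and zero elsewhere. Define

$$p_l=p-h\sum_{k<l}\operatorname{div}j^{(k)} .$$

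Then $p_l=(1-lh)p+lh\,p^\circ$ for all $l$ in the residual case, and whenever $d$ divides $l$ in the coupling case. Every other $p_l$ is within $4d^2Kh$ of one of these in $C^2$. So all $p_l$ are $2K$-regular, and $p_L=p^\circ$.

Set $\rho_l^*=G^lp_l$, $\mu_l^*=G^lp_{l+1}$ and $u_l=G^lj^{(l)}/\rho_l^*$. The operator $G$ averages translates, so it preserves regularity and commutes with $\operatorname{div}$. The four identities follow. Finally, $|u_l|\le4dK^2\le B$ and $|\nabla u_l|\le12dK^2+16dK^4\le2B^2$. ∎

**Lemma F.2** (Comparison of the losses). *We have*

$$J(\theta)\le\mathrm{KL}(p^\circ\|\nu)+\frac\epsilon2+h\sum_l\int\rho_l^*\,\nabla\psi_l\cdot(\bar v_l-u_l)+O(Q\sqrt h).$$

*Proof.* By Fact I.1, every $2K$-regular density $\mu$ satisfies $\|\mu-G\mu\|_\infty\le3dKsh$. It also satisfies $|\log\mu|\le K$. Convexity of $\mathrm{Ent}$ gives

$$\mathrm{Ent}(\mu)-\mathrm{Ent}(G\mu)\le\int(\mu-G\mu)\log\mu\le3dK^2sh. \tag{F.1}$$

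Define $\Phi_l=\int(\varphi_l+\log\rho_l)\rho_l^*$, so that $\Phi_0=J$. We have $\mathrm{KL}(\rho_L^*\|\rho_L)\ge0$, $\mathrm{Ent}(G^Lp^\circ)\le\mathrm{Ent}(p^\circ)$ and $\|G^Lp^\circ-p^\circ\|_\infty\le3dKs$. Therefore

$$\Phi_L\le\int V\rho_L^*+\mathrm{Ent}(\rho_L^*)\le\mathrm{KL}(p^\circ\|\nu)+3dK^2s .$$

By symmetry of $G$, $\int\varphi_{l+1}\rho_{l+1}^*=\int f_l\mu_l^*$. By data processing, $\mathrm{KL}(\rho_{l+1}^*\|\rho_{l+1})\le\mathrm{KL}(\mu_l^*\|\mu_l)$. Together with (F.1), this gives

$$\Phi_{l+1}=\int f_l\mu_l^*+\mathrm{Ent}(\rho_{l+1}^*)-\mathrm{KL}(\rho_{l+1}^*\|\rho_{l+1})\ge\int(f_l+\log\mu_l)\mu_l^*-3dK^2sh .$$

Hence

$$\Phi_l-\Phi_{l+1}\le\int\Big(\varphi_l-f_l+\log\frac{\rho_l}{\mu_l}\Big)\rho_l^*+\int(f_l+\log\mu_l)(\rho_l^*-\mu_l^*)+3dK^2sh .$$

By (C.3) and Lemma C.1,

$$\log(\rho_l/\mu_l)=h(\operatorname{div}\bar v_l+\bar v_l\cdot\nabla\log\rho_l)+O(Qh^{3/2}).$$

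The divergence cancels the one in $\varphi_l-f_l$. So the first integral is $h\int\rho_l^*\,\bar v_l\cdot\nabla\psi_l+O(Qh^{3/2})$.

In the second integral, $f_l+\log\mu_l=\psi_l+O(Qh)$. By Lemma F.1 and integration by parts, that integral is $-h\int\rho_l^*\,u_l\cdot\nabla\psi_l+O(Qh^2)$. Summing over $l$ and using $6dK^2s\le\epsilon/2$ completes the proof. ∎

**Proof of Theorem 3.1.** Put $\chi_l=\rho_l^*/(\Gamma\rho_l)$. It takes values in $[0,1]$ by Lemma C.1. Its smoothing $\tilde\chi_l=H_{D^{-2}}\chi_l$ takes values in $[0,1]$ and is $D$-Lipschitz. For each shift $z$,

$$\rho_l(x)\,|\chi_l(x)-\chi_l(x+z)|\le\Gamma^{-1}|\rho_l^*(x)-\rho_l^*(x+z)|+|\rho_l(x+z)-\rho_l(x)| .$$

The integral of the right side is at most $|z|(1+\sqrt{I_l})$. Average over $z\sim\mathcal N(0,D^{-2}I)$. Using $|\chi_l-\tilde\chi_l|\le1$ and Lemma D.1, we get

$$h\sum_l\int\rho_l|\chi_l-\tilde\chi_l|^2\le\frac{\sqrt d}D\big(1+\sqrt{\bar I}\big)\le\frac{4\sqrt d\,B}{sD}. \tag{F.2}$$

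Apply (A2) in every layer to the pair $(\tilde\chi_l,u_l)$. This gives $\theta'\in\Theta$ whose increments $\delta_l$ satisfy

$$|M\delta_l+\chi_l(\bar v_l-u_l)|\le1/D+2B|\chi_l-\tilde\chi_l| .$$

Now use $\rho_l^*=\Gamma\rho_l\chi_l$, Cauchy–Schwarz, (F.2) and (C.4):

$$h\sum_l\int\rho_l^*\,\nabla\psi_l\cdot(\bar v_l-u_l)\le\Gamma\langle\nabla J,\theta-\theta'\rangle+\Gamma\mathcal E\Bigg(\frac1D+2B\sqrt{\frac{4\sqrt d\,B}{sD}}\Bigg)+O(Q\sqrt h).$$

The first term is at most $\Gamma\,\mathrm{Gap}(\theta)$. By Lemma D.2, the second is at most $(B/s)^{c}D^{-1/2}$ for an absolute constant $c$. It is at most $\epsilon/4$ by the condition on $D$. The errors $O(Q\sqrt h)$ here and in Lemma F.2 total at most $\epsilon/4$ by the condition on $L$. Lemma F.2 now gives the theorem. ∎

**Lemma F.3** (Smoothness and gradient estimates). *On $\Theta$ we have $|\nabla^2J|\le L^C$. The estimate (3.2) is unbiased and has second moment at most $L^C$. Backpropagation is unbiased and has second moment at most $e^{2\Lambda}L^C$.*

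*Proof.* By (3.3), each of $d,K,\Lambda,1/s$ is at most $L$. Condition on $X_0$, on the $\zeta_l$, and on the set of resets. At a reset, put $z_l=X_{l+1}$, which is uniform. At any other layer, put $z_l=hv_l(X_l+\zeta_l)+\xi_l\in\mathbb R^d$.

The states $X_l$ are functions of $z$ that do not involve $\theta$. The density of $z$ is a constant times

$$\exp\Big(-\sum_{l\text{ not a reset}}\frac{|z_l-hv_l(X_l+\zeta_l;\theta_l)|^2}{2sh}\Big).$$

Let $Y$ be the gradient of its logarithm in $\theta$. Block $l$ of $Y$ is $s^{-1}(\partial_{\theta_l}v_l)^\top\xi_l$, or zero at a reset. Differentiating under the integral with $z$ fixed gives

$$\nabla J=\mathbb E[\partial\ell+\ell Y],\qquad\nabla^2J=\mathbb E\big[\partial^2\ell+\partial\ell\otimes Y+Y\otimes\partial\ell+\ell\,(Y\otimes Y+\partial Y)\big].$$

The first integrand is (3.2). By (A1), $\ell$, $\partial\ell$ and $\partial^2\ell$ are bounded by $L^C$. Likewise $Y$ and $\partial Y$ are bounded by $L^C(1+\sum|\xi_l|)$, where the sum is over the Gaussian shifts. This justifies the differentiation and proves the first two claims.

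For backpropagation we fix $\omega$ instead of $z$. The Jacobian of any block of consecutive layers has norm at most $(1+h\Lambda)^L\le e^\Lambda$. So the total derivative of $\ell$ is at most $e^\Lambda L^C$, and dominated convergence shows that it is unbiased. ∎

**Proof of Theorem 3.2.** Choose $C_1$ so that $|\nabla^2J|\le1/(2\eta)$. Let $\sigma^2$ bound the second moment of one gradient estimate. Consider one step $\theta\to\theta^+$, and put $r=\hat g-\nabla J(\theta)$. Smoothness and Young's inequality give

$$J(\theta^+)\le J(\theta)+\langle\hat g,\theta^+-\theta\rangle+\frac{|\theta^+-\theta|^2}{2\eta}+\eta|r|^2 .$$

The point $\theta^+$ minimizes the sum of the two middle terms over $\Theta$. We may therefore replace it there by $\theta+\tau(\theta'-\theta)$, where $\theta'$ attains $\mathrm{Gap}(\theta)$ and $\tau=\eta\epsilon/(\Gamma R^2)\le1$. Taking expectations given $\theta$,

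$$\mathbb E\,J(\theta^+)\le J(\theta)-\tau\,\mathrm{Gap}(\theta)+\frac{\tau^2R^2}{2\eta}+\frac{\eta\sigma^2}{n_b}.$$

Let $\Delta_t=\mathbb E\,J(\theta^{(t)})-\mathrm{KL}(p^\circ\|\nu)-\epsilon$. If $n_b\ge2\Gamma^2R^2\sigma^2/\epsilon^2$, then Theorem 3.1 gives

$$\Delta_{t+1}\le(1-\tau/\Gamma)\Delta_t+\tau\epsilon/\Gamma .$$

Since $\Delta_0\le2K+2d\Lambda$, we have $\Delta_T\le2\epsilon$ for all $T\ge(\Gamma/\tau)\log((2K+2d\Lambda)/\epsilon)$. By Lemma F.3 and (3.3), the stated $n_b$ and $T$ meet these two requirements. ∎

## G Generalization

Theorem 3.2 bounds the population loss directly. We now extend it to rough densities and to a fixed training set.

**Proof of Corollary 3.3.** In parts 1–3, take $p^\circ=\nu=1$.

*Part 1.* Take $B=4dK^2$ and $s=\epsilon/(12dK^2)$. Then take $D$, $m$ and $L$, in this order, as small as (3.3) and Lemma E.1 allow. We get $D=(dK/\epsilon)^{O(1)}$, while $m$, $L$ and $R\le2(B+1)\sqrt{mL}$ are $(dK/\epsilon)^{O(d)}$. One gradient estimate and one projection cost a polynomial in $d,m,L$. Apply Theorem 3.2 and rescale $\epsilon$.

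*Part 2.* For $\delta\in(0,1)$, let $\xi_{\mathrm{in}}$ be $\mathcal N(0,\delta^2I)$ with probability $1-\delta$ and uniform otherwise. Adding $\xi_{\mathrm{in}}$ to a sample from any probability measure produces a $C_d\delta^{-d-2}$-regular density. Let $p_\delta$ be the density obtained from $p$, and train on $p_\delta$. The flow with the extra input shift has density $q_{\theta,\omega}(\cdot+\xi_{\mathrm{in}})$, and

$$\mathbb E\,\mathrm{KL}\big(p\,\|\,q_{\theta,\omega}(\cdot+\xi_{\mathrm{in}})\big)=\mathrm{Ent}(p)-\mathrm{Ent}(p_\delta)+\mathbb E\,\mathrm{KL}(p_\delta\|q_{\theta,\omega}).$$

As $\delta\to0$, we have $p_\delta\to p$ in $L^1$. Fatou's lemma gives $\liminf\mathrm{Ent}(p_\delta)\ge\mathrm{Ent}(p)$. Choose $\delta$ so that the entropy difference is at most $\epsilon/2$, and apply part 1.

*Part 3.* Take $\delta=n^{-1/(2\alpha+d)}$. Let $\hat p$ be the density of a random training point plus $\xi_{\mathrm{in}}$. The bias satisfies $\|p_\delta-p\|_1=O_{d,A}(\delta^\alpha)$. The variance satisfies $\mathbb E\|\hat p-p_\delta\|_2^2\le C_d/(n\delta^d)$. Hence $\mathbb E\|\hat p-p\|_1=O_{d,A}(n^{-\alpha/(2\alpha+d)})$.

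For every training set, $\hat p$ is $C_dn^3$-regular, and we can draw from it as often as we like. Apply part 1 to $\hat p$ with $\epsilon=1/n$. By Pinsker's inequality, the trained flow is within expected total variation $n^{-1/2}$ of $\hat p$.

*Part 4.* We may assume $A\ge1$. Then $V=V_0+\log\int e^{-V_0}$ has $\|V\|_{C^2}\le2A$. Since $V$ is $A$-Lipschitz and $\int\nu=1$, we have $\nu\le C_dA^d$. Hence $\|\nu\|_{C^2}\le C_dA^{d+2}$.

Let $p^\circ=(1-\delta)\nu+\delta$ with $\delta=\epsilon/(2A)$. It is $K$-regular with $K=C_dA^{d+2}/\epsilon$. By convexity, $\mathrm{KL}(p^\circ\|\nu)\le\delta\int V\le\epsilon$. Apply Theorem 3.2 with the choices in part 1, and rescale $\epsilon$. Using $V_0$ instead of $V$ in (3.2) adds a multiple of $Y$ with coefficient at most $A$ in absolute value. This has mean zero and preserves the bound in Lemma F.3. ∎

## H Related Work

The closest result on training flows is that of Shah et al. (2022), for one autoregressive flow. Cheng et al. (2023) analyze flows trained block by block, assuming that each block nearly satisfies a first-order condition in Wasserstein space. Draxler et al. (2024) prove universality by adding optimal coupling blocks one at a time, without a rate. Marzouk et al. (2024) give statistical rates for the exact maximum likelihood estimator over neural ODEs. Yang (2022) studies landscapes and critical points of distribution learning models. Training guarantees for flow matching, such as He et al. (2026), concern regression on a prescribed path of distributions. In likelihood training, the path itself depends on the parameters. Gabrié (2026) reviews mode collapse in variational training of flows. Noise between flow layers appears in Wu et al. (2020) and Zhang and Chen (2021), whose objectives compare laws of paths.

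For residual networks in supervised learning, Lu et al. (2020) and Ding et al. (2022) prove optimality of the limit of training under a convergence assumption. Barboni et al. (2024) prove convergence when the initial loss is small.

Our argument borrows from the theory of policy gradients. The comparison of two policies through a density ratio, and the use of restarts to bound that ratio, go back to Kakade and Langford (2002). They were developed into gradient dominance results by Scherrer and Geist (2014), Agarwal et al. (2021) and Bhandari and Russo (2024). For restricted policy classes, those results assume that the class is approximately closed under policy improvement. Zhou and Lu (2023) treat diffusions with unparameterized controls, assuming that the control remains uniformly smooth during training. In our problem the cost contains derivatives of the control, and the needed closure is proved for finite networks through Appendix D.

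Lemma D.2 is in the spirit of the estimate of Lyons and Zheng (1988) for time integrals of a divergence. The recursion in the proof of Theorem 3.2 is standard; compare Fatkhullin et al. (2023). Parmas et al. (2018) observed that likelihood-ratio gradients can remain stable when backpropagated gradients explode.

## I Useful facts

**Fact I.1** (Gaussian smoothing). Let $Z\sim\mathcal N(0,I)$. For bounded $g$,

$$\|\nabla H_tg\|_\infty\le t^{-1/2}\|g\|_\infty,\qquad t\,|\nabla H_tg(x)|^2\le\mathrm{Var}\,g(x+\sqrt tZ).$$

Both follow from $\nabla H_tg(x)=t^{-1/2}\,\mathbb E[Z\,g(x+\sqrt tZ)]$ and Cauchy–Schwarz. For $g\in C^2$, we have $\|H_tg-g\|_\infty\le\frac{dt}2\|\nabla^2g\|_\infty$. For a probability density $\rho$ on $\mathbb T$, we have $H_t\rho\le(1+(2\pi t)^{-1/2})^d$.

**Fact I.2** (Entropy and Fisher information). The functionals $\mathrm{Ent}$ and $I$ are convex and translation invariant, so convolution does not increase them. De Bruijn's identity states that $\frac{\mathrm d}{\mathrm dt}\mathrm{Ent}(H_t\mu)=-\frac12I(H_t\mu)$. Consequently,

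$$\mathrm{Ent}(H_t\mu)+\tfrac t2I(H_t\mu)\le\mathrm{Ent}(\mu).$$

**Lemma I.3** (Smoothing a small displacement). *Let $\rho$ be a bounded density on $\mathbb T$. Let $\mu$ be its image under $x\mapsto x+u(x)$, where $u$ is periodic and $|u|\le r$. If $r\sqrt{d/t}\le1/2$, then*

$$\|H_t(\mu-\rho)\|_\infty\le4r\sqrt{d/t}\,\|\rho\|_\infty .$$

*Proof.* Let $\gamma_t$ be the density of $\mathcal N(0,tI)$, and put $a=r/\sqrt t$. Extending $\rho$ and $u$ periodically,

$$H_t(\mu-\rho)(x)=\int_{\mathbb R^d}\big[\gamma_t(x-y-u(y))-\gamma_t(x-y)\big]\rho(y)\,dy .$$

For $|u|\le r$, we have $|\gamma_t(z-u)/\gamma_t(z)-1|\le e^{a|z|/\sqrt t+a^2/2}-1$. Gaussian concentration gives $\mathbb E\,e^{a|Z|}\le e^{a\sqrt d+a^2/2}$. So the integral is at most $(e^{2a\sqrt d}-1)\|\rho\|_\infty\le4a\sqrt d\,\|\rho\|_\infty$ in absolute value. ∎
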